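# Higher-Order Proto-Derivable Sets and Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The product rule for Penot's higher-order tangent cone is exact against every second factor precisely when the first factor is higher-order proto-derivable. We ask how far from a polyhedron a closed subset of $\mathbb R^n$ can be if it has this property at every point and in every direction. The property is the case $p=1$ of a condition involving $p$ directions and $p+1$ independent scales. We prove that a closed set of Hausdorff dimension $d$ satisfying this condition everywhere, for some $p\ge1$, is locally a finite union of convex polyhedra outside countably many nowhere dense subsets of Lipschitz graphs of dimension $d-p$. For $p\ge d$ no exceptional point remains, which characterizes locally polyhedral sets without any convexity assumption. For $1\le p<d$, every compact nowhere dense subset of $\mathbb R^{d-p}$ occurs as the exceptional set. For semialgebraic sets and for prox-regular sets, $p=1$ suffices in every dimension.

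**Key words.** higher-order tangent cones, proto-derivability, polyhedra, stratification

**AMS subject classifications.** 49J52, 49J53, 52B11, 28A75

## 1. Introduction.

Calculus rules for tangent sets usually become equalities when an outer limit agrees with the corresponding inner limit. For first-order cones this is a mild requirement, met for instance by all convex sets. In [9], Penot studies a higher-order tangent cone in which two scales tend to zero independently (see also [5] for an earlier appearance of this cone). He calls a set *higher-order proto-derivable* when the two limits agree, and under this hypothesis his inclusions for products and for metrically regular intersections become equalities. Polyhedra satisfy the hypothesis everywhere. Our aim is to find out how different from a polyhedron such a set can be.

The closest results we know concern convex sets. Klee [7] proved that a closed convex set is locally polyhedral when all its cones of feasible directions are closed. Cabrer and Mundici [2, Thm. 6.4] characterized polytopes among compact convex sets by means of Frenet frames of sequences, and they showed that their criterion fails without convexity. For nonconvex sets, the classical characterization of polyhedra [13] and its metric version [8] assume that a whole neighborhood of each point is exactly conic. Our hypotheses concern only limits, and the sets are merely closed.

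In section 2 we place Penot's condition in a scale of conditions, called $p$-derivability, in which it is the case $p=1$. In section 3 we show that a closed set which is $1$-derivable everywhere is stratified by countably many affine subspaces. The main results are in section 4. If a closed subset of $\mathbb R^n$ of Hausdorff dimension $d$ is $p$-derivable everywhere, with $p\ge1$, then its nonpolyhedral points form a set of Hausdorff dimension at most $d-p$ and topological dimension at most $d-p-1$ when $p<d$. When $p\ge d$ there are no such points. Both bounds, and the threshold $p=d$, are optimal. In particular, Penot's condition alone forces local polyhedrality exactly in dimensions $d\le1$. In section 5 we show that it does so in all dimensions for definable sets, prox-regular sets, and $C^1$ submanifolds.

Throughout, $X:=\mathbb R^n$ is Euclidean, $\mathbb P:=\,]0,\infty[$, $B(x,r)$ is an open ball, $\mathcal H^k$ is Hausdorff outer measure, and $\dim$ is Hausdorff dimension. A *flat* is an affine subspace. The contingent cone to a closed set $F$ at $x$ is $T(F,x)$; it is empty if $x\notin F$. A *polyhedron* is a finite union of convex polyhedra. We say that $F$ is *polyhedral at* $x$ if it coincides with a polyhedron near $x$, in which case it coincides with $x+T(F,x)$ near $x$. The closed set of points of $F$ at which this fails is denoted by $\Sigma(F)$. The set $F$ is *locally polyhedral* if $\Sigma(F)=\varnothing$.

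## 2. Proto-derivability with several directions.

Under Painlevé–Kuratowski convergence, the closed subsets of $X$, including $\varnothing$, form a compact metrizable space [1, Chap. 5]. We fix a compatible metric $\delta$. Convergence to a nonempty set amounts to locally uniform convergence of the distance functions [12, Chap. 4]. The set
$$F_{y,r}:=r^{-1}(F-y)$$
depends continuously on the closed set $F$, on $y\in X$, and on $r\in\mathbb P$. The two cones of [9] are
$$T^h(F,x,v):=\limsup_{(t,s)\to(0_+,0_+)}F_{x+tv,\,ts},\qquad T^{hi}(F,x,v):=\liminf_{(t,s)\to(0_+,0_+)}F_{x+tv,\,ts}.$$
We first observe that their equality is exactly what the product rule requires.

**PROPOSITION 1.** *Let $F\subset X$ be closed, $x\in F$, $v\in X$. Then $T^{hi}(F,x,v)=T^h(F,x,v)$ if and only if*
$$T^h(F\times E,(x,x'),(v,v'))=T^h(F,x,v)\times T^h(E,x',v')\tag{1}$$
*for every closed subset $E$ of a Euclidean space, every $x'\in E$, and every $v'$.*

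*Proof.* Equality of the two cones implies (1) directly from the definitions [9, Prop. 5]. Conversely, let $w\in T^h(F,x,v)\setminus T^{hi}(F,x,v)$. There are $\varepsilon>0$ and $(t_k),(s_k)\to0_+$ such that $\operatorname{dist}(w,F_{x+t_kv,\,t_ks_k})\ge\varepsilon$ for all $k$. Take $E:=\{0\}\cup\{(t_k,t_ks_k):k\in\mathbb N\}\subset\mathbb R^2$, $x':=0$, $v':=(1,0)$. Then $(0,1)\in T^h(E,x',v')$.

If (1) holds, there are $t,s>0$ and $(w',a,b)$ arbitrarily close to $(w,0,1)$ such that $x+tv+tsw'\in F$ and $(t+tsa,tsb)=(t_k,t_ks_k)$ for some $k$. Since
$$x+tv+tsw'=x+t_kv+t_ks_k\,b^{-1}(w'-av),$$
this contradicts the choice of $\varepsilon$. ∎

Given $p\ge0$, $\mathbf v=(v_1,\dots,v_p)\in X^p$, and $\mathbf t=(t_1,\dots,t_{p+1})\in\mathbb P^{p+1}$, we write
$$\tau_i:=t_1\cdots t_i,\qquad x(\mathbf t):=x+\tau_1v_1+\dots+\tau_pv_p.$$

**DEFINITION 2.** *A closed set $F$ is $p$-derivable at $x\in F$ if for every $\mathbf v\in X^p$ the sets $F_{x(\mathbf t),\,\tau_{p+1}}$ converge, possibly to $\varnothing$, as $\mathbf t\to0_+$. It is $p$-derivable if this holds at each of its points.*

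For $p=0$ this is geometric derivability [12]. For $p=1$ it is higher-order proto-derivability in every direction. The definition differs from the $k$th-order constructions of [5], in which the coefficients of the directions are powers of a single parameter.

*Locally polyhedral sets are $p$-derivable for all $p$.* Indeed, the property is local and stable under finite unions. For a convex polyhedron, each constraint $\langle a,\cdot\rangle\le b$ is transformed into
$$\langle a,\cdot\rangle\le\tau_{p+1}^{-1}\big(b-\langle a,x(\mathbf t)\rangle\big),$$
and the right side either vanishes identically, tends to $+\infty$, or tends to $-\infty$.

**LEMMA 3.** *Let $F$ be closed and $p$-derivable at $x\in F$, and let $C:=T(F,x)$.*

(a) *$F$ is $q$-derivable at $x$ for $0\le q\le p$. In particular $F_{x,r}\to C$ as $r\to0_+$.*

(b) *The set $x+C$ is $p$-derivable at $x$, with the same limits as $F$. If $p\ge1$, then $C$ is $(p-1)$-derivable and $T^h(F,x,v)=T(C,v)$ for all $v$.*

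(c) *If $F$ is $1$-derivable at all its points and $v\in C$, then $x+tv\in F$ for all small $t>0$, and $T(F,x+tv)\to T(C,v)$ as $t\to0_+$.*

*Proof.* For (a), take the last directions equal to zero.

Assertion (b) is clear for $p=0$. For $p\ge1$, put $y:=v_1+t_2v_2+\dots+t_2\cdots t_pv_p$ and $r:=t_2\cdots t_{p+1}$. Then
$$F_{x(\mathbf t),\,\tau_{p+1}}=(F_{x,t_1})_{y,r},\qquad (x+C)_{x(\mathbf t),\,\tau_{p+1}}=C_{y,r}.$$
Let $K$ be the limit of the first family. If $\delta((F_{x,t_1})_{y,r},K)\le\varepsilon$ whenever all $t_i<\eta$, letting $t_1\to0_+$ gives $\delta(C_{y,r},K)\le\varepsilon$ whenever $t_2,\dots,t_{p+1}<\eta$. This proves (b).

In (c) we have $F_{x+tv,\,ts}\to T(C,v)\ni0$. Hence $\operatorname{dist}(x+tv,F)\le ts$ for all small $t$ and $s$, and letting $s\to0_+$ gives $x+tv\in F$. For such a $t$, $F_{x+tv,\,ts}\to T(F,x+tv)$ as $s\to0_+$. The last assertion follows as in (b). ∎

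*Example* 1. Let $F$ be the complement of an open disc in $\mathbb R^2$. All its tangent directions are feasible, so Klee's condition holds. However, $F$ is not $1$-derivable. If $v\neq0$ is tangent to the circle at $x$, then $T(F,x+tv)=\mathbb R^2$ for $t>0$, whereas $T(T(F,x),v)$ is a half-plane.

For nonempty closed sets $F$ and $G$, we call $(y,h)\in G\times X$ a *defect* of $(F,G)$ if
$$|\operatorname{dist}(y+h,F)-\operatorname{dist}(y+h,G)|>\tfrac12|h|.$$
This is an open condition in $G\times X$. If $F$ and $G$ differ in every neighborhood of a point $x\in G$, there are defects tending to $(x,0)$. Indeed, a point $z\in G\setminus F$ gives the defect $(z,0)$. A point $z\in F\setminus G$ gives the defect $(y,z-y)$, where $y$ is a nearest point to $z$ in $G$.

**LEMMA 4.** *Let $F$ be closed and $p$-derivable at $x\in F$, with $p\ge0$, and let $G:=x+T(F,x)$. If $P$ is a flat of dimension at most $p$ through $x$, no sequence of defects $(y_j,h_j)$ of $(F,G)$ with $y_j\in P$ tends to $(x,0)$.*

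*Proof.* We use the Frenet expansion of a sequence, as in [2], truncated at a prescribed scale. Let $V$ be a linear subspace, let $u_j\to0$ in $V$, and let $r_j\to0_+$. We claim that, along a subsequence,
$$u_j=\sum_{i=1}^q\tau_{i,j}v_i+r_jz_j,\qquad r_j=\tau_{q+1,j},\tag{2}$$
for some $q\le\dim V$, some $\mathbf v\in V^q$, some $\mathbf t_j\to0_+$ in $\mathbb P^{q+1}$, and a convergent sequence $(z_j)$.

If $(u_j/r_j)$ has a bounded subsequence, take $q=0$. Otherwise we may assume $u_j/|u_j|\to v_1$ and $t_{1,j}:=\langle u_j,v_1\rangle>0$. Then $u_j/t_{1,j}-v_1\to0$ in $V\cap v_1^\perp$ and $r_j/t_{1,j}\to0$. Induction on $\dim V$, applied to these two sequences, proves the claim.

Suppose defects as in the statement exist. By openness we may assume $r_j:=|h_j|>0$. Apply (2) to $u_j:=y_j-x$ and $V:=P-x$, and let $z:=\lim z_j$. By Lemma 3(a),(b), the sets $F_{y_j,r_j}$ and $G_{y_j,r_j}$ converge to the same set $K-z$, where $K$ is the limit associated with $\mathbf v$. This set contains $0$, since $y_j\in G$. Therefore
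$$\operatorname{dist}(h_j/r_j,F_{y_j,r_j})-\operatorname{dist}(h_j/r_j,G_{y_j,r_j})\to0,$$
which contradicts the definition of a defect. ∎

## 3. Stratification by flats.

For a nonempty closed cone $C$, the set $\operatorname{lin}C:=\{u:C+u=C\}$ is a linear subspace contained in $C$. We need two elementary facts.

First, if closed cones $C_j$ converge to $C$, then $\dim\operatorname{lin}C_j\le\dim\operatorname{lin}C$ for large $j$. This holds because every limit of subspaces of the $\operatorname{lin}C_j$ leaves $C$ invariant.

Second, for $v\in C$,
$$\operatorname{lin}C+\mathbb Rv\subset\operatorname{lin}T(C,v),\qquad T(C,v')=T(C,v)\quad\forall v'\in\operatorname{lin}C+\mathbb Pv.\tag{3}$$
Invariance under $\mathbb Rv$ is seen by multiplying a relation $v+t_jw_j\in C$ by $1+\lambda t_j$. The other assertions are immediate.

The *spine* of a closed set $F$ at $x\in F$ is the flat
$$A_F(x):=x+\operatorname{lin}T(F,x).$$
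We set $S_k(F):=\{x\in F:\dim A_F(x)\le k\}$. A *$k$-graph* is the graph of a Lipschitz map $W\to W^\perp$, where $W$ is a $k$-dimensional subspace of $X$.

The next lemma belongs to the circle of ideas around Federer–Almgren stratification. Analogues for functions and for measures are due to Del Nin [3] and De Masi [4, Thm. 1.1]. We give the short proof for sets.

**LEMMA 5.** *If $F$ is closed and $0$-derivable, then $S_k(F)$ is covered by countably many graphs of dimension at most $k$.*

*Proof.* For each closed cone $C\ne\varnothing$ there is $\varepsilon(C)>0$ with the following property: if $|u|=1$ and both $K$ and $K-u$ lie at $\delta$-distance less than $\varepsilon(C)$ from $C$, then $\operatorname{dist}(u,\operatorname{lin}C)\le1/2$. Otherwise a passage to the limit would give $C-u=C$ with $u\notin\operatorname{lin}C$.

By separability, the cones whose lineality space has dimension at most $k$ are covered by countably many open $\delta$-balls with centers $C_i$ of this kind and radii $\varepsilon(C_i)$. Thus $S_k(F)$ is covered by the sets
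$$E_{i,m}:=\{x\in F:\delta(F_{x,r},C_i)<\varepsilon(C_i)\ \ \forall r\in\,]0,1/m]\}.$$
Let $x,y\in E_{i,m}$ with $0<r:=|y-x|\le1/m$. Since $F_{y,r}=F_{x,r}-(y-x)/r$, we get
$$\operatorname{dist}(y-x,\operatorname{lin}C_i)\le|y-x|/2.$$
Hence every subset of $E_{i,m}$ of diameter at most $1/m$ lies in a Lipschitz graph over $\operatorname{lin}C_i$. ∎

A finite family of hyperplanes divides $X$ into finitely many convex *cells*, two points being in the same cell when they have the same position (on it, or on a given open side) with respect to each hyperplane. We say that the family is *adapted* to a collection of flats if each of these flats is an intersection of members of the family, $X$ being the empty intersection. Every finite collection of flats has an adapted family. A polyhedron has finitely many spines, since its spine is constant on each cell of the hyperplanes that define it. The converse is the next lemma.

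**LEMMA 6.** *Let $F$ be closed and $1$-derivable, with finitely many spines. Then $F$ is a union of cells of any family adapted to its spines. In particular $F$ is a polyhedron.*

*Proof.* Suppose a cell contains both $z\in F$ and $y\notin F$. Let $x$ be the point of $F\cap[z,y]$ nearest to $y$. Every hyperplane of the family that contains $x$ contains the cell, so $y\in A_F(x)$. Thus $y-x\in T(F,x)$. By Lemma 3(c), $x+t(y-x)\in F$ for small $t>0$, a contradiction. Since $F$ is closed, it is the union of the closures of the cells it contains. ∎

We shall repeatedly use the following observation. Let $O$ be a nonempty open subset of a subspace $W$, and let $E\subset X$. Then
$$\big(\forall v\in O:\ x+tv\in E\text{ for all small }t>0\big)\ \Longrightarrow\ \mathcal H^{\dim W}(E\cap(x+W))>0,\tag{4}$$
because $O$ is covered by the dilates $m\,((E-x)\cap W)$, $m\in\mathbb N$.

**THEOREM 7.** *Let $F\subset X$ be nonempty, closed, and $1$-derivable.*

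(a) *$F$ has only countably many spines. Hence $S_k(F)$ is covered by countably many flats of dimension at most $k$.*

(b) *The number $d:=\dim F$ is the largest dimension of a spine, and $\dim T(F,x)\le d$ for all $x\in F$.*

(c) *Only countably many polyhedra occur among the sets $x+T(F,x)$, $x\in F$.*

*Proof.* Let $\mathcal A$ be the family of flats $A$ such that $\mathcal H^k(A\cap S_k(F))>0$ for $k:=\dim A$. By Lemma 5, $S_k(F)$ is covered by countably many compact sets of finite $\mathcal H^k$ measure. Distinct $k$-dimensional flats meet in an $\mathcal H^k$-null set, so only countably many of them can meet one of these compact sets in positive measure. Thus $\mathcal A$ is countable.

Let $x\in F$, $C:=T(F,x)$, and $k:=\dim\operatorname{lin}C$. For $v\in\operatorname{lin}C$, Lemma 3(c) gives $T(F,x+tv)\to T(C,v)=C$. Hence $x+tv\in S_k(F)$ for small $t$. By (4), $A_F(x)\in\mathcal A$. This proves (a).

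The set $F$ is covered by its spines and meets each of them in positive measure, which gives the first part of (b). The second part follows from the inclusion $C\subset\bigcup_m m(F-x)$, a consequence of Lemma 3(c).

Suppose now that $G:=x+C$ is a polyhedron. Let $v\in C$, $K:=T(C,v)$, and $W:=\operatorname{lin}K$. By (3), $v\in W$, so $A_G(x+v)=x+W$. Near $v$ the cone $C$ coincides with $v+K=K$. Hence all $v'\in W$ close to $v$ belong to $C$ and satisfy $T(C,v')=K$. As above, Lemma 3(c) and (4) give $x+W\in\mathcal A$.

The spines of $G$ therefore form a finite subfamily of $\mathcal A$. By Lemma 6, each such subfamily corresponds to only finitely many polyhedra. This proves (c). ∎

## 4. The set of nonpolyhedral points.

We first show that a tangent cone with a large enough spine is a polyhedron.

**PROPOSITION 8.** *Let $F$ be closed and $p$-derivable, with $p\ge1$, and let $d:=\dim F$. If $x\in F$ and $\dim A_F(x)\ge d-p$, then $T(F,x)$ is a polyhedron.*

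*Proof.* We use induction on $p$. Put $C:=T(F,x)$ and $L:=\operatorname{lin}C$. We may assume $C\ne L$. Fix $v\in C\setminus L$, and set $W:=L+\mathbb Rv$ and $K:=T(C,v)$. Then $\dim W\ge d-p+1$, and $K+W=K$ by (3).

*Step 1: $K$ is a polyhedron of dimension at most $d$.* If $p\ge2$, the cone $C$ is $(p-1)$-derivable and has dimension at most $d$. Its spine at $v$ contains $W$. The claim then follows from the induction hypothesis and Theorem 7(b), both applied to $C$.

Let $p=1$. Since $C$ contains the open subset $O:=L+\mathbb Pv$ of $W$, we have $\dim W=d$. We show that $K=W$. Suppose not, and put
$$E:=\{y\in F:T(F,y)\not\subset W\}.$$
For $v'\in O$ we have $T(F,x+tv')\to K$ by (3) and Lemma 3(c), so $x+tv'\in E$ for small $t$. By (4), $E\cap(x+W)$ is not covered by countably many proper subflats of $x+W$. As $F$ has countably many spines, some $y\in E$ has a spine containing $x+W$. Then $T(F,y)$ is invariant under $W$ and contains a vector outside $W$. Its dimension exceeds $d$, contradicting Theorem 7(b).

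*Step 2: $C$ coincides with $K=v+K$ near $v$.* Otherwise there are defects $(y_j,h_j)\to(v,0)$ of $(C,K)$. Write $K$ as a finite union of convex polyhedral cones $Q$. Replacing $Q$ by $Q+W$, we may suppose each of them contains $W$. Passing to a subsequence, all $y_j$ lie in the same $Q$. We have $\operatorname{span}Q=W\oplus V$ for a subspace $V$ with
$$\dim V\le d-\dim W\le p-1.$$
Write $y_j=\lambda_jv+\ell_j+u_j$, where $\lambda_j\to1$, $\ell_j\to0$ in $L$, and $u_j\to0$ in $V$. The similarity $y\mapsto(y-\ell_j)/\lambda_j$ preserves both $C$ and $K$. Hence the pairs $(v+u_j/\lambda_j,\,h_j/\lambda_j)$ are defects too. They tend to $(v,0)$ and their first components lie in $v+V$. This contradicts Lemma 4, because $C$ is $(p-1)$-derivable at $v$.

*Step 3.* We have shown that $C$ is polyhedral at every point of $C\setminus L$. Let $I$ be the boundary of a cube of $L^\perp$ centered at $0$. By compactness, $C\cap I$ is a finite union of polytopes. Hence $C=L+\mathbb R_+(C\cap I)$ is a polyhedron. ∎

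The size of $\Sigma(F)$ will be measured as follows.

**DEFINITION 9.** *For $k\ge1$, a subset of $X$ is $k$-thin if it is a countable union of sets, each of which is a relatively nowhere dense subset of some $k$-graph. For $k\le0$, only the empty set is $k$-thin.*

Subsets and countable unions of $k$-thin sets are $k$-thin. So is every $j$-graph with $0\le j<k\le n$: regard it as a subset of a graph over a larger subspace.

**LEMMA 10.** *Let $M$ be a Euclidean space of dimension $m>p\ge1$. Let $\Omega_1,\Omega_2,\dots$ be open subsets of $M$, and let $Z\subset\bigcap_i\operatorname{cl}\Omega_i$ be a $G_\delta$ set. Suppose that for every $x\in Z$ and every $p$-dimensional flat $P\ni x$ there is some $i$ such that*
$$P\cap\Omega_i\cap B(x,1/i)=\varnothing.\tag{5}$$
*Then $Z$ is $(m-p)$-thin.*

*Proof.* In this proof, thin means $(m-p)$-thin. By the Lindelöf property, the union $Z_0$ of the relatively open thin subsets of $Z$ is thin. The set $Y:=Z\setminus Z_0$ is a $G_\delta$ set, and none of its nonempty relatively open subsets is thin. Suppose $Y\ne\varnothing$.

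Let $\mathbb G$ be the Grassmannian of $p$-dimensional subspaces of $M$. The sets
$$O_i:=\{(x,V)\in Y\times\mathbb G:(x+V)\cap\Omega_i\cap B(x,1/i)\ne\varnothing\}$$
are open in the completely metrizable space $Y\times\mathbb G$. By (5) their intersection is empty, so by Baire's theorem some $O_i$ is not dense. We can thus find an open ball $B$ of diameter less than $1/i$ with $U:=Y\cap B\ne\varnothing$, and a neighborhood $\mathcal V$ of some $V\in\mathbb G$, such that $U\times\mathcal V$ misses $O_i$.

Let $\pi$ be the orthogonal projection onto $V^\perp$. There is $\eta>0$ such that every $u$ with $|\pi u|<\eta|u|$ belongs to a member of $\mathcal V$. For $x\in U$ and $z\in\Omega_i\cap B$, the vector $z-x$ belongs to no member of $\mathcal V$. Therefore
$$|\pi(z-x)|\ge\eta|z-x|>0.\tag{6}$$

Since $U\subset\operatorname{cl}(\Omega_i\cap B)$, the first inequality in (6) also holds for all $x,z\in U$. Hence $U$ lies in a Lipschitz graph over $V^\perp$. Moreover, $\pi(U)$ lies in the closure of the open set $\pi(\Omega_i\cap B)$ and, by (6), does not meet that set. So $\pi(U)$ is nowhere dense in $V^\perp$. Thus $U$ is thin, a contradiction. ∎

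We can now prove the main result.

**THEOREM 11.** *Let $F$ be a nonempty closed subset of $\mathbb R^n$ that is $p$-derivable for some $p\ge1$, and let $d:=\dim F$. Then $d$ is an integer and $\Sigma(F)$ is $(d-p)$-thin. In particular:*

(a) *if $p\ge d$, then $F$ is locally polyhedral;*

(b) *if $p<d$, then $\Sigma(F)$ has $\sigma$-finite $\mathcal H^{d-p}$ measure and topological dimension at most $d-p-1$.*

*Proof.* By Theorem 7, $d$ is an integer and the points $x$ with $\dim A_F(x)<d-p$ form a $(d-p)$-thin set. At any other point, $x+T(F,x)$ is a polyhedron of dimension at most $d$ by Proposition 8, and it belongs to a countable family by Theorem 7(c). It therefore suffices to fix one such polyhedron $G$ and to prove that $\Sigma(F)\cap D$ is $(d-p)$-thin, where
$$D:=\{x\in F:x+T(F,x)=G\}.$$
This is a $G_\delta$ set. Indeed, $x+F_{x,r}\to x+T(F,x)$ for all $x\in F$, so
$$D=\bigcap_{l\ge1}\ \bigcup_{0<r<1/l}\{x\in F:\delta(x+F_{x,r},G)<1/l\}.$$

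Write $G$ as a finite union of convex polyhedra $Q$. For each $Q$, let $\Omega_i(Q)$ be the set of points $y$ in the relative interior of $Q$ such that $(y,h)$ is a defect of $(F,G)$ for some $h$ with $|h|<1/i$. This set is open in the affine hull $M$ of $Q$. Put
$$Z(Q):=D\cap\bigcap_i\operatorname{cl}\Omega_i(Q).$$

If $x\in\Sigma(F)\cap D$, then $F$ and $G$ differ in every neighborhood of $x$, so there are defects $(y_j,h_j)\to(x,0)$. We may assume that all $y_j$ lie in one $Q$ and, by openness, in its relative interior. Then $x\in Z(Q)$. Thus the finitely many sets $Z(Q)$ cover $\Sigma(F)\cap D$.

Fix $Q$ and let $m:=\dim M\le d$. By Lemma 4, relation (5) holds for large $i$ whenever $x\in Z(Q)$ and $P$ is a flat of dimension at most $p$ through $x$. If $m\le p$, the choice $P:=M$ shows that $Z(Q)=\varnothing$. If $m>p$, Lemma 10 shows that $Z(Q)$ is $(m-p)$-thin, hence $(d-p)$-thin. This proves the main assertion, (a), and the measure estimate in (b).

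Finally, let $p<d$. Taking closures, we cover $\Sigma(F)$ by countably many closed sets, each homeomorphic to a nowhere dense subset of $\mathbb R^{d-p}$. Such sets have topological dimension at most $d-p-1$, and so does a countable union of closed sets of this kind [6, Chaps. III and IV]. ∎

**COROLLARY 12.** *Let $d\ge1$ be an integer. A closed subset of $\mathbb R^n$ of Hausdorff dimension at most $d$ is locally polyhedral if and only if it is $d$-derivable. In particular, a compact subset of $\mathbb R^n$ is a finite union of polytopes if and only if it is $n$-derivable.*

The next result shows that neither the number of directions in this corollary nor the estimates of Theorem 11 can be improved, even among graphs of Lipschitz functions.

**THEOREM 13.** *Let $1\le p<d$ be integers, and let $S$ be a nonempty compact nowhere dense subset of $\mathbb R^{d-p}$, identified with $S\times\{0\}\subset\mathbb R^d$. There is a closed $p$-derivable set $F\subset\mathbb R^d$ with $\dim F=d$ and $\Sigma(F)=S$. Moreover, the graph $\Gamma$ of $f:=\operatorname{dist}(\cdot,F)$ is $p$-derivable, and $\Sigma(\Gamma)=S\times\{0\}$.*

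*Proof.* Since $S$ is nowhere dense, there are distinct points $a_i\in\mathbb R^{d-p}\setminus S$ such that $\operatorname{dist}(a_i,S)\to0$ and every point of $S$ is a cluster point of $(a_i)$. Set
$$\varepsilon_i:=\operatorname{dist}(a_i,S)^2,\qquad q_i:=(a_i,\varepsilon_i,\varepsilon_i^2,\dots,\varepsilon_i^p)\in\mathbb R^d.$$
Let $H_i$ be an open cube with center $q_i$ and half-side $\rho_i\le\varepsilon_i^{p+1}$. We choose the $\rho_i$ so small that the closed cubes are pairwise disjoint and miss $S$. Put $F:=\mathbb R^d\setminus\bigcup_iH_i$.

Then $\dim F=d$. The function $f$ equals $\rho_i-\|\cdot-q_i\|_\infty$ on $H_i$ and vanishes elsewhere. The cubes accumulate only on $S$, so $F$ and $\Gamma$ are polyhedral at all points not lying over $S$.

Let $x\in S$, and let $V$ be a $p$-dimensional subspace of $\mathbb R^d$. We claim that for some $c>0$ and all large $i$,
$$\operatorname{dist}(q_i,x+V)\ge c\,\varepsilon_i^p.\tag{7}$$
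If $V\cap(\mathbb R^{d-p}\times\{0\})=\{0\}$, there is $c'>0$ such that, for large $i$, the left side is at least
$$c'|a_i-x|-\sqrt p\,\varepsilon_i\ge c'\varepsilon_i^{1/2}-\sqrt p\,\varepsilon_i,$$
which gives (7). Otherwise the projection of $V$ on the last $p$ coordinates is orthogonal to some unit vector $\xi\in\mathbb R^p$. The left side is then at least $|\xi_1\varepsilon_i+\dots+\xi_p\varepsilon_i^p|$, and (7) follows again.

Now let $y\in x+V$ tend to $x$ and let $h$ tend to $0$. If $y+h\in H_i$, then $i$ is large, and (7) gives $c\varepsilon_i^p\le|h|+\sqrt d\,\varepsilon_i^{p+1}$. Hence
$$f(y+h)\le\varepsilon_i^{p+1}\le2c^{-1}\varepsilon_i|h|.$$
Thus $f(y+h)=o(|h|)$. Choosing $V$ to contain given directions $v_1,\dots,v_p$, we obtain
$$\tau_{p+1}^{-1}f(x(\mathbf t)+\tau_{p+1}w)\to0\quad\text{locally uniformly in }w.\tag{8}$$
This says that $F_{x(\mathbf t),\,\tau_{p+1}}\to\mathbb R^d$, so $F$ is $p$-derivable at $x$.

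For $\Gamma$ at $(x,0)$ and directions $(v_i,\beta_i)$, the rescaled set is the graph of the function in (8) minus the constant $\tau_{p+1}^{-1}\sum_i\tau_i\beta_i$. It converges to $\mathbb R^d\times\{0\}$ if all $\beta_i$ vanish, and to $\varnothing$ otherwise. So $\Gamma$ is $p$-derivable at $(x,0)$.

Finally, $T(F,x)=\mathbb R^d$ and $T(\Gamma,(x,0))=\mathbb R^d\times\{0\}$, while cubes $H_i$ accumulate at $x$. Hence neither set is polyhedral at that point. ∎

*Example* 2. Let $S$ be the product of a Cantor set of positive length with $[0,1]^{d-p-1}$. Then $\Sigma(F)$ has positive $\mathcal H^{d-p}$ measure and topological dimension $d-p-1$. In particular, a closed planar set may satisfy Penot's condition everywhere and fail to be polyhedral on a set of positive length. By Theorem 11 it cannot fail to be polyhedral along an arc.

*Example* 3. Although the strata in Theorem 7 lie in flats, the graphs in Theorem 11 cannot be replaced by flats. Take $d=2$, $p=1$, and a Cantor subset $S$ of a parabola. Choose distinct points $q_i$ of the parabola outside $S$, with $\operatorname{dist}(q_i,S)\to0$ and cluster set $S$, and put $\varepsilon_i:=\operatorname{dist}(q_i,S)^2$. For each line $P$ through $x\in S$ there is $c>0$ such that $\operatorname{dist}(q_i,P)\ge c|q_i-x|^2\ge c\varepsilon_i$ for $q_i$ near $x$. The preceding proof then gives a $1$-derivable set with $\Sigma(F)=S$, and $S$ is not covered by countably many lines.

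## 5. Application to classical families of sets.

The sets of Theorem 13 are unlike the feasible sets of ordinary optimization problems. For the usual classes, one direction is enough.

**THEOREM 14.** *Let $F\subset\mathbb R^n$ be nonempty and closed.*

(a) *If $F$ is semialgebraic, or more generally definable in an o-minimal expansion of the real field, then $F$ is $1$-derivable if and only if it is a polyhedron.*

(b) *If $F$ is prox-regular at each of its points, then $F$ is $1$-derivable if and only if it coincides with a convex polyhedron near each of its points.*

(c) *If $F$ is a $C^1$ submanifold, then $F$ is $1$-derivable if and only if its connected components are flats.*

*By Proposition 1, these are the only sets in the respective classes for which the product rule* (1) *holds at all points, in all directions, and for all closed $E$.*

*Proof.* In each case the condition is sufficient, since it implies local polyhedrality. Assume that $F$ is $1$-derivable.

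(a) Represent a flat by its point nearest to $0$ and the orthogonal projector onto its direction. The map $x\mapsto A_F(x)$ is then definable. Its image is countable by Theorem 7, and a countable definable set is finite [14]. Apply Lemma 6.

(b) Let $x\in F$. By [11], the metric projection $\Pi_F$ is single-valued and Lipschitz on some open ball $U$ centered at $x$. If $y\in U$ and $z:=\Pi_F(y)$, then $\langle y-z,u\rangle\le0$ for all $u\in T(F,z)$. So $y-z$ is orthogonal to $\operatorname{lin}T(F,z)$, that is, $\Pi_F(y)=\Pi_A(y)$ for the spine $A:=A_F(z)$.

By Theorem 7, $U$ is thus covered by countably many relatively closed sets $\{\Pi_F=\Pi_A\}$. At almost every point of such a set, the two maps have the same derivative. Hence $\|D\Pi_F\|\le1$ almost everywhere, and $\Pi_F$ is nonexpansive on $U$.

We now argue as Phelps [10]. For $a,b\in F\cap U$ and $y\in[a,b]$, the inequalities $|\Pi_F(y)-a|\le|y-a|$ and $|\Pi_F(y)-b|\le|y-b|$ force $\Pi_F(y)=y$. Thus $F\cap U$ is convex.

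Let $I\subset U$ be a closed cube centered at $x$, and let $K:=F\cap I$. For every $y\in K$, Lemma 3(c) shows that $\mathbb R_+(K-y)=T(F,y)\cap T(I,y)$, which is closed. By Klee's theorem [7], a compact convex set $K$ for which all the cones $\mathbb R_+(K-y)$, $y\in K$, are closed is a polytope. This proves (b).

(c) Here $A_F(x)$ is the affine tangent space. It depends continuously on $x$ and takes countably many values, so it is constant on each component of $F$. That component is then an open and closed subset of this flat. ∎

Higher-order derivatives of maps are defined in [9] through their graphs, so we record the corresponding statement.

**COROLLARY 15.** *Let $f:\mathbb R^d\to\mathbb R^m$ be continuous, with $d\ge1$. If its graph is $1$-derivable, then $f$ is a selection of countably many affine maps. Its graph is locally polyhedral if and only if it is $d$-derivable.*

*Proof.* Suppose the graph is $1$-derivable. By Lemma 3(c), all directions in a spine are feasible, so a spine contains no vertical direction. Each spine is therefore contained in the graph of an affine map on $\mathbb R^d$. Theorem 7 gives the first assertion and shows that the graph of $f$ has dimension $d$. The second assertion follows from Corollary 12. ∎

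## 6. Conclusion.

The rigidity found here has two sources. One is the independence of the scales. If $s/t$ is required to tend to a positive constant, as for the classical second-order tangent set, then the outer and inner limits agree for every $C^2$ submanifold. Once $s$ and $t$ are independent, Theorem 14(c) leaves only flats. The other source is that the hypothesis is imposed at every point. A circular cone, for example, is $1$-derivable at its vertex. Pointwise uses of the hypothesis of [9] therefore remain meaningful for curved sets.

In comparison with [7] and [2], Corollary 12 removes convexity, and Theorem 13 gives the exact price: a set of dimension $d\ge1$ requires $d$ directions in general. In comparison with the first-order stratifications of [3] and [4], a second independent scale turns Lipschitz graphs into flats.

Two questions are left open. We do not know whether prox-regularity can be weakened to Clarke regularity in Theorem 14(b). We have also not determined exactly which closed $(d-p)$-thin sets occur as $\Sigma(F)$, beyond those of Theorem 13 and Example 3.
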